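\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\title{Complexity of Blind Reconstruction of Cyclic Codes with Few Errors per Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In blind reconstruction, a receiver has to identify an unknown channel code from noise-affected codewords.
In this paper, we determine how hard this is, in the worst case, for binary cyclic codes of known odd length $n$ and known synchronization when each codeword has at most $t$ errors.
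For $t=1$, we prove that all the minimal cyclic codes consistent with the data can be listed in time $n^{(1/4+o(1))\ln n/\ln\ln n}$ per received word, and that for infinitely many $n$ the list can be this long.
Under the exponential time hypothesis, even finding the least dimension of a consistent code cannot be done in time $n^{o(\ln n/\ln\ln n)}$.
For $t\le(\log_2 n)^{2+\epsilon}$, with any fixed $\epsilon>0$, we prove that the decision version is NP-complete, although each single candidate code can be tested in quasi-polynomial time.
For every fixed $t\ge 2$, we give an algorithm that takes time $\exp(O(n^{1-1/t}\log^2 n))$ per received word.
We also prove that the list has size $\exp(n^{o(1)})$ for every fixed $t$ if and only if a certain cyclic class of constant-query locally decodable codes cannot have polynomial length.
\end{abstract}

\section{Introduction}

A receiver that intercepts a coded transmission cannot decode it without first learning which channel code was used.
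Recovering the code from the noise-affected data is called \textit{blind reconstruction}.
For arbitrary linear codes, Valembois formulated this task as a rank reduction problem and proved it to be NP-complete~\cite{Valembois}.
Most later work therefore restricts the code to a structured family.

For cyclic codes, the existing methods assume a length $n$ and a synchronization, and examine the syndromes of the received polynomials modulo candidate factors $f(X)$ of $X^n+1$~\cite{Zhou,TCOMM}.
Yardi and Vijayakumaran studied the distribution of these syndromes~\cite{YV}.
They related its behavior in the noise-free case to the orders of the factors.
For the noise-affected case, they argued that the distribution is intractable because it involves the coset weight distribution of the code generated by $f(X)$.

This difficulty concerns a single candidate $f(X)$.
It disappears when each word has very few errors, since the syndromes of all admissible error patterns can then be written down.
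A second difficulty remains.
There can be $2^{\Theta(n/\log n)}$ candidates, and factors that explain the data separately may fail to explain it together.
This leads to the question of the present paper: \textit{when testing a candidate is easy, how hard is it to find the code?}

The closest earlier works are as follows.
Balatsoukas-Stimming and Filos-Ratsikas proved that choosing the nearest of three given linear codes is NP-hard, and asked about subclasses of linear codes~\cite{BF}.
Their reduction is from minimum distance decoding, so it needs many errors in one word.
Singh, Krishnan, and Yardi gave identification guarantees for errors of bounded weight, using a decoder that examines every code in the family~\cite{SKY}.
In the language of stream ciphers, the least dimension that we study is an error linear complexity of a periodic multisequence~\cite{MNV}.
Efficient algorithms for such quantities are known for special periods; see, for example, \cite{StampMartin}.
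We know of no earlier result on the complexity of the search when the number of errors per word is small.

Our contributions, all for binary codes of odd length and at most $t$ errors per word, are the following.
\begin{enumerate}[(1)]
\item We give an algorithm that lists all the minimal cyclic codes consistent with the data.
Its running time is linear in the number of words and is governed by the low-weight multiples of the factors of $X^n+1$ (see Theorem~\ref{thm:alg}).
\item For $t=1$, we show that the maximal order of the list size is $n^{(1/4+o(1))\ln n/\ln\ln n}$ and that the algorithm meets this bound.
Under the exponential time hypothesis (ETH), the exponent is optimal up to a constant factor even for the decision problem (see Theorem~\ref{thm:one}).
\item We prove that the decision problem is NP-complete for $t\le(\log_2n)^{2+\epsilon}$.
Under ETH, it has no quasi-polynomial algorithm even for $t\le\log_2n$ (see Theorem~\ref{thm:np}).
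\item For fixed $t$, we bound the list size from both sides by the message length of a class of locally decodable codes.
This gives an algorithm that is much faster than exhaustive search, and a criterion for the list size to be $\exp(n^{o(1)})$ (see Theorem~\ref{thm:fixed}).
\end{enumerate}

\textit{Organization:}
Section~\ref{sec:model} contains the system model, and Section~\ref{sec:alg} the algorithm.
Sections~\ref{sec:one}, \ref{sec:log}, and \ref{sec:fixed} treat one error, polylogarithmically many errors, and a fixed number of errors per word, respectively.
Section~\ref{sec:conclusion} concludes the paper, and the proofs are collected in the appendices.

\textit{Notation:}
Boldface letters denote binary vectors, which we also call words.
A word $\by$ of length $n$ is identified with its polynomial $\by(X)$ modulo $X^n+1$.
The cyclic code of length $n$ generated by a factor $f(X)$ of $X^n+1$ is $C(n,f)$; its dimension is $n-\deg(f)$.
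The order of $f(X)$ is the least $l\ge1$ such that $f(X)$ divides $X^l+1$.
We write $[k]$ for $\{1,\ldots,k\}$, $\omega(n)$ for the number of distinct prime divisors of $n$, $\varphi$ for Euler's function, and
\begin{align*}
\Lambda(n)\coloneqq n^{\ln n/\ln\ln n}.
\end{align*}

\section{System model and preliminaries}
\label{sec:model}

The receiver observes words $\by_1,\ldots,\by_M$ of length $n$.
Each is a codeword of an unknown cyclic code with at most $t\ge1$ bits flipped.
No distribution is assumed on the codewords or on the errors.
All lengths are odd, so $X^n+1$ has no repeated factor.
We take the length and the synchronization to be known.
When they are not, the algorithm below can be run for each assumed pair, as in~\cite{TCOMM}.

\begin{definition}
A factor $f(X)$ of $X^n+1$ is \textit{consistent} if there are words $\be_1,\ldots,\be_M$ of weight at most $t$ such that $f(X)$ divides $\by_j(X)+\be_j(X)$ for all $j$.
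It is \textit{maximal} if it is consistent and divides no other consistent factor.
The largest possible number of maximal factors, over all $M$ and all received words, is denoted by $\cL(n,t)$.
\hfill$\square$
\end{definition}

The maximal factors generate the minimal cyclic codes that explain the data.
The consistent factors, including the true generator polynomial, are exactly their divisors.
Thus the list of maximal factors records everything that the receiver can infer about the code in this model.

\begin{definition}
The \textit{reconstruction problem} is to decide, given $n$, $t$, $\by_1,\ldots,\by_M$, and $k_0$, whether some consistent factor generates a code of dimension at most $k_0$.
\hfill$\square$
\end{definition}

This problem is in NP, with $f(X)$ and the error patterns as a certificate.
A given $f(X)$ can be tested in time $M(n+1)^{t+O(1)}$ by trying all error patterns for each word.
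For $t=0$ the problem would be solved by one greatest common divisor.
The next example shows what changes for $t=1$.

\begin{example}
Let $n=7$, $t=1$, $M=1$, and $\by_1(X)=1+X$.
The factor $X+1$ is consistent.
So are $X^3+X+1$ and $X^3+X^2+1$, since they generate perfect codes.
The product of any two of these generates a code at distance $2$ from $\by_1$.
Hence there are three maximal factors.
\hfill$\square$
\end{example}

\subsection{Preliminaries}

The polynomial $X^n+1$ can be factored over $\F_2$ deterministically in time $n^{O(1)}$.
For odd $l$, there are $\varphi(l)/d$ irreducible polynomials of order $l$, each of degree $d$, where $d$ is the multiplicative order of $2$ modulo $l$~\cite{Lidl}.

ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.
It implies that 3-colorability of graphs on $\nu$ vertices cannot be decided in time $2^{o(\nu)}$~\cite{IPZ}.

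The following notion is used throughout the paper.

\begin{definition}
\label{def:irr}
A set $\{\phi_1,\ldots,\phi_k\}$ of irreducible factors of $X^n+1$ is \textit{$q$-irredundant} if there are words $\bw_1,\ldots,\bw_k$ of weight at most $q$ such that
\begin{align*}
\phi_j(X)\text{ divides }\bw_i(X)\iff i\ne j.
\end{align*}
The number of $q$-irredundant sets, including the empty set, is $\cI(n,q)$.
The largest size of such a set is $\kappa(n,q)$.
\hfill$\square$
\end{definition}

\section{An algorithm for listing the consistent codes}
\label{sec:alg}

Two admissible error patterns differ in at most $2t$ positions.
So decoding with a divisor of $f(X)$ is as good as decoding with $f(X)$, provided the two have the same multiples of weight at most $2t$.
This suggests guessing only a few factors and recovering the others from the corrected data.
For each $2t$-irredundant set, with product $f^*(X)$, the algorithm does the following.
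\begin{enumerate}[(a)]
\item For each $j$, find any word $\be'_j$ of weight at most $t$ such that $f^*$ divides $\by_j+\be'_j$.
If there is none for some $j$, discard the set.
\item Compute $f=\gcd(X^n+1,\by_1+\be'_1,\ldots,\by_M+\be'_M)$.
\item Output $f$ if it is maximal.
\end{enumerate}

\begin{theorem}
\label{thm:alg}
For odd $n$, this algorithm outputs every maximal factor in total time $M\,\cI(n,2t)\,(n+1)^{2t+O(1)}$.
Moreover,
\begin{align*}
\cL(n,t)\le\cI(n,2t)\le(n+1)^{\kappa(n,2t)}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\section{One error per codeword}
\label{sec:one}

Suppose that $t=1$ and that an irreducible factor of order $l$ is consistent.
A nonzero syndrome modulo this factor determines the error position modulo $l$.
Two factors conflict when they prescribe different residues modulo a common divisor of their orders.
The prime divisors of $n$ therefore behave like the variables of a constraint satisfaction problem.
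There can be about $\ln n/\ln\ln n$ of them, and this accounts for the exponent in the next theorem.

\begin{theorem}
\label{thm:one}
Let $t=1$ and let $n$ be odd.
\begin{enumerate}[(a)]
\item We have $\cL(n,1)\le\Lambda(n)^{1/4+o(1)}$, and the maximal factors can be listed in time $M\Lambda(n)^{1/4+o(1)}$.
The running time is also at most $Mn^{\omega(n)+O(1)}$.
\item For infinitely many $n$, there is a set of at most $\log_2n$ received words with $\Lambda(n)^{1/4-o(1)}$ maximal factors.
\item Under ETH, the reconstruction problem cannot be solved in time $\Lambda(n)^{o(1)}$, even when $M\le\log_2n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

By parts (a) and (b), the constant $1/4$ is optimal for listing, with no complexity assumption.
By parts (a) and (c), if ETH holds, then the reconstruction problem with one error per word is neither in P nor NP-hard.

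\section{Polylogarithmically many errors per codeword}
\label{sec:log}

In this section, we show that the search becomes NP-hard while $t$ is still polylogarithmic.
We first reduce a graph problem to the reconstruction problem, given a suitable family of low-weight words.
We then construct such families.

\subsection{A reduction from independent sets}

\begin{definition}
\label{def:guard}
Let $\alpha$ be a primitive $n$th root of unity.
A \textit{guarded family} of length $n$, size $k$, weight $q$, and depth $L\ge0$ consists of integers $a_1,\ldots,a_k,b$ and words $\bw_1,\ldots,\bw_k$ of weight at most $q$ such that, for $i,j\in[k]$ and $0\le l\le L$,
\begin{align}
\bw_i(\alpha^{a_j+lb})\ne0\iff j=i\text{ and }l=0.
\label{eq:guard}
\end{align}
The family is \textit{regular} if the $k(L+1)$ elements $\alpha^{a_j+lb}$ have distinct minimal polynomials, all of the same degree.
\hfill$\square$
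\end{definition}

A guarded family of depth $0$ amounts to an irredundant set.
The zeros with $l\ge1$ prevent a word of weight at most $L$ from imitating $\bw_i$.

\begin{proposition}
\label{prop:red}
Fix $c\ge2$.
Suppose we are given a regular guarded family of length $n$, size $k$, weight $t$, and depth $L$, where $c-1\le t<c(L+1)$.
Given also a graph $\Gamma$ on $[k]$ and an integer $\beta$, one can construct in time $(nt)^{O(1)}$ an instance of the reconstruction problem with the following properties.
\begin{enumerate}[(a)]
\item It has error bound $t$, odd length $N$ with $3n\le N\le27tn^3$, and at most $k^c+1$ words.
\item If $\Gamma$ has an independent set of size $\beta$, the answer is yes.
\item If every set of $\beta$ vertices of $\Gamma$ contains a clique of size $c$, the answer is no.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

The use of clique constraints together with Ramsey's theorem follows the treatment of packing problems by Chekuri and Khanna~\cite{CK}.

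\subsection{Construction of guarded families}

Our words are images of one affine line of a finite field under different power maps.
The exponents are indexed by integer points on a sphere.
This device goes back to Behrend~\cite{Behrend}, and Dvir, Gopalan, and Yekhanin used it for matching vector codes~\cite{DGY}.
Their codes are indexed by a power $\Z_m^h$ of a cyclic group.
Here the group has to be cyclic itself, the words have to be binary, and the guarding zeros have to be present.

\begin{proposition}
\label{prop:family}
Let $h\ge2$ and $\sigma\ge1$ be integers, and let $Q\ge16h\sigma$ be a power of $2$.
Let $U$ be a set of vectors in $\Z^{h-1}$ of squared Euclidean norm $\sigma$.
Then there is a regular guarded family of length $n=Q^{2h}-1$, size $|U|$, weight $Q$, and depth $\lfloor Q/3\rfloor$.
It can be constructed from $U$ in time $n^{O(1)}$.
\end{proposition}
\begin{IEEEproof}
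See Appendix~E.
\end{IEEEproof}

Combining the two propositions with $c=3$ gives the following theorem.

\begin{theorem}
\label{thm:np}
Consider the reconstruction problem for odd $n$.
\begin{enumerate}[(a)]
\item For every fixed $\epsilon>0$, it is NP-complete when restricted to $t\le(\log_2n)^{2+\epsilon}$.
\item Under ETH, it cannot be solved in time $\exp((\log Mn)^{O(1)})$ when restricted to $t\le\log_2n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~F.
\end{IEEEproof}

In both parts, any one candidate can be tested in quasi-polynomial time.
The hardness therefore comes from the choice of the code and not from decoding.

\section{A fixed number of errors per codeword}
\label{sec:fixed}

We first relate irredundant sets to locally decodable codes~\cite{KT}.
A map $\F_2^k\to\F_2^n$ is \textit{$(q,\delta)$-locally decodable} if each message bit can be recovered with probability at least $3/4$ by reading at most $q$ positions, whenever at most $\delta n$ positions of the codeword are corrupted.

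\begin{proposition}
\label{prop:ldc}
A $q$-irredundant set of $k$ factors of $X^n+1$ gives a linear $(q,1/(8q))$-locally decodable code $\F_2^k\to\F_2^n$.
\end{proposition}
\begin{IEEEproof}
Use the notation of Definition~\ref{def:irr}.
No cyclic shift of $\bw_i$ lies in $C(n,\phi_i)$.
Hence a random word of the dual code has inner product $1$ with any given shift with probability $1/2$.
Fix a dual word $\bh_i$ for which this holds for at least $n/2$ of the $n$ shifts, and call these shifts good.
Encode $(x_1,\ldots,x_k)$ as $\sum_jx_j\bh_j$.

Every shift of $\bw_i$ lies in $C(n,\phi_j)$ for $j\ne i$, so it is orthogonal to $\bh_j$.
The inner product of the codeword with a good shift of $\bw_i$ is therefore $x_i$.
The decoder uses a random good shift.
Each of its at most $q$ queries falls on a given position with probability at most $2/n$.
So it reads a corrupted position with probability at most $q\cdot(2/n)\cdot n/(8q)=1/4$.
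\end{IEEEproof}

This is a cyclic case of Efremenko's construction of locally decodable codes from sparse elements of a group algebra~\cite{Efremenko}.
Bounds for locally decodable codes have also been used recently to bound the size of non-redundant constraint systems~\cite{NRD}.
In our problem the connection holds in both directions.
To state its computational form, we use the following hypothesis.

\smallskip
\noindent(H)\quad There is $\eta>0$ such that, for all large $\nu$, satisfiability of $\nu$-bit formulas requires Boolean circuits of size at least $2^{\nu^\eta}$.

\begin{theorem}
\label{thm:fixed}
Let $n$ range over the odd integers.
\begin{enumerate}[(a)]
\item For fixed $t\ge2$, the maximal factors can be listed in time $M\exp(O(n^{1-1/t}\log^2n))$.
\item For all $n$ and $t$, there is an odd $N$ with $n\le N\le27tn^3$ and
\begin{align*}
\cL(N,t)\ge(1+1/t)^{\lfloor\kappa(n,t)/(t+1)\rfloor}.
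\end{align*}
\item Statements (i) and (ii) below are equivalent, and they imply (iii).
Under (H), all three are equivalent.
\begin{enumerate}[(i)]
\item For every fixed $q$, $\kappa(n,q)\le n^{o(1)}$.
\item For every fixed $t$, $\cL(n,t)\le\exp(n^{o(1)})$.
\item For every fixed $t$, the reconstruction problem can be solved in time $M^{O(1)}\exp(n^{o(1)})$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~G.
\end{IEEEproof}

Statement (i) says that the codes of Proposition~\ref{prop:ldc} cannot have both a constant number of queries and polynomial length.
Thus, unless SAT can be solved in time $\exp(\nu^{o(1)})$, a proof of NP-hardness for some fixed $t$ would show that constant-query locally decodable codes of polynomial length exist for infinitely many message lengths.
On the other hand, the next example shows that no single quasi-polynomial bound on the list size holds for all fixed $t$.

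\begin{example}
Fix $s$, and let $n$ be the product of the first $r$ odd primes.
For each set $S$ of $s$ of these primes, choose an irreducible $\phi_S$ of order $\prod_{p\in S}p$ and put $\bw_S=\prod_{p\in S}(1+X^{n/p})$.
Now $\phi_{S'}$ divides $1+X^{n/p}$ exactly when $p\notin S'$, so it divides $\bw_S$ exactly when $S\ne S'$.
Hence $\kappa(n,2^s)\ge\binom rs$.
Since $r\sim\ln n/\ln\ln n$, Theorem~\ref{thm:fixed}(b) gives
\begin{align*}
\cL(N,2^s)\ge\exp\big(c_s(\ln N/\ln\ln N)^s\big)
\end{align*}
for infinitely many $N$, where $c_s>0$ depends only on $s$.
\hfill$\square$
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We studied blind reconstruction of binary cyclic codes of odd length when the noise is so light that each candidate is easy to test.
With one error per word, we found the maximal order of the number of minimal consistent codes, an algorithm that meets it, and a lower bound under ETH that matches it up to the constant in the exponent.
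With polylogarithmically many errors per word, we proved that the problem is NP-complete.
For a fixed number of errors, we showed that the problem is governed by the parameter $\kappa$ of a class of locally decodable codes.
We did not determine the growth of $\kappa(n,q)$ for fixed $q\ge3$, and statement (i) of Theorem~\ref{thm:fixed} remains undecided here.
Our lower bounds are for the worst case, and make no claim about uniformly random codewords sent over a binary symmetric channel.

\section*{Appendix A: Some auxiliary results}

The first lemma is a form of the BCH bound.

\begin{lemma}
\label{lem:bch}
Let $\be(X)\in\F_2[X]$, and let $\xi,\zeta$ be nonzero elements of an extension field.
If $\be(\xi)\ne0$ and $\be(\xi\zeta^l)=0$ for $1\le l\le L$, then $\be$ has weight at least $L+1$.
\end{lemma}
\begin{IEEEproof}
Suppose the support $E$ of $\be$ has at most $L$ elements.
Write $A(Z)=\prod_{g\in E}(Z+\zeta^g)=\sum_{l=0}^LA_lZ^l$, so that $A_0\ne0$.
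Then
\begin{align*}
0=\sum_{g\in E}\xi^gA(\zeta^g)=\sum_{l=0}^LA_l\,\be(\xi\zeta^l)=A_0\,\be(\xi),
\end{align*}
which is a contradiction.
\end{IEEEproof}

\begin{lemma}
\label{lem:gap}
For fixed $c\ge2$, it is NP-hard to distinguish, given a graph and an integer $\beta$, between the cases in Proposition~\ref{prop:red}(b) and (c).
\end{lemma}
\begin{IEEEproof}
Zuckerman proved that, for every $\delta>0$, it is NP-hard to distinguish graphs on $k$ vertices with independence number at least $k^{1-\delta}$ from those with independence number at most $k^\delta$~\cite{Zuckerman}.
Take $\delta=1/(c+1)$ and $\beta=\lceil k^{1-\delta}\rceil$.
By Ramsey's theorem, a graph with no $c$-clique and independence number $s$ has fewer than $\binom{c+s-1}{c-1}\le(s+1)^{c-1}$ vertices.
For large $k$ we have $(k^\delta+1)^{c-1}<k^{c\delta}\le\beta$.
So in the second case, every set of $\beta$ vertices contains a $c$-clique.
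\end{IEEEproof}

Both of our reductions pass from a length $n$ to a longer length by interleaving.
Given odd $n$ and $t$, let $R$ be the least power of $3$ greater than $t$, and let $P$ be the least power of $3$ greater than $3Rn^2$.
Put $N=nP$, so that $3n\le N\le27tn^3$.
For words $\bu_0,\ldots,\bu_{R-1}$ of length $n$, define a word of length $N$ by
\begin{align*}
[\bu_0,\ldots,\bu_{R-1}]\coloneqq\sum_{\rho=0}^{R-1}X^\rho\bu_\rho(X^P).
\end{align*}
When fewer than $R$ words are listed, the remaining ones are zero.
Any word $\be$ of length $N$ can be written uniquely as $\sum_{\rho=0}^{R-1}X^\rho\be^{(\rho)}(X^R)$.
Its weight is the sum of the weights of the $\be^{(\rho)}$.

Let $m_0\le n$ be the multiplicative order of $2$ modulo $n$, and let $\K=\F_{4^{m_0}}$.
This field contains the $n$th roots of unity and the cube roots of unity.
We say that a root $\theta$ of $X^N+1$ \textit{lies over} the $n$th root of unity $\theta^P$.
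Exactly $P$ roots lie over each $n$th root of unity.
We call $\theta$ \textit{deep} if $\theta^R\notin\K$.

\begin{lemma}
\label{lem:deep}
With this notation, the following hold.
\begin{enumerate}[(a)]
\item Fewer than $P$ roots of $X^N+1$ are not deep.
\item If a deep $\theta$ is a root of $[\bu_0,\ldots,\bu_{R-1}]+\be$, then $\be^{(\rho)}(\theta^R)=\bu_\rho(\theta^P)$ for all $\rho$.
\item Let $G(X)$ divide $X^n+1$, and let $\by_G=[G,\ldots,G]$ with $R$ entries.
If a factor $f$ of $X^N+1$ is consistent with $\by_G$, then every deep root of $f$ lies over a root of $G$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) If $\theta$ is not deep, the order of $\theta^R$ divides $\gcd(nP,4^{m_0}-1)$.
The largest power of $3$ dividing $4^{m_0}-1$ is three times the largest power of $3$ dividing $m_0$.
Hence this gcd is at most $3n^2$, and there are at most $3Rn^2<P$ such $\theta$.

(b) Let $D$ be the least power of $3$ with $\theta^D\in\K$.
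It exists because $\theta^P\in\K$, and $D>R$ because $\theta$ is deep.
The cube roots of $\theta^D$ are the products of $\theta^{D/3}\notin\K$ with the cube roots of unity.
So $\theta^D$ is not a cube in $\K$, and therefore $X^D+\theta^D$ is irreducible over $\K$~\cite[Ch.~VI, Thm.~9.1]{Lang}.
Thus $[\K(\theta):\K]=D$, while $[\K(\theta^R):\K]\le D/R$.
It follows that $1,\theta,\ldots,\theta^{R-1}$ are linearly independent over $\K(\theta^R)$.
By assumption,
\begin{align*}
\sum_{\rho=0}^{R-1}\theta^\rho\big(\bu_\rho(\theta^P)+\be^{(\rho)}(\theta^R)\big)=0.
\end{align*}
Each bracket lies in $\K(\theta^R)$, so each is zero.

(c) Let $\be$ be the error pattern for $\by_G$, and let $\theta$ be a deep root of $f$.
If $G(\theta^P)\ne0$, then by (b) every $\be^{(\rho)}$ is nonzero.
Then $\be$ has weight at least $R>t$, a contradiction.
\end{IEEEproof}

\section*{Appendix B: Proof of Theorem~\ref{thm:alg}}

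Let $f$ be maximal, with error patterns $\be_1,\ldots,\be_M$.
Choose an inclusion-minimal set $\{\phi_1,\ldots,\phi_k\}$ of irreducible factors of $f$ whose product $f^*$ has the following property: every word of weight at most $2t$ that is divisible by $f^*$ is divisible by $f$.

By minimality, for each $i$ there is a word $\bw_i$ of weight at most $2t$ that is divisible by $f^*/\phi_i$ but not by $f$.
It is not divisible by $f^*$, and hence not by $\phi_i$.
So the set is $2t$-irredundant.

Consider the algorithm on this set.
Step (a) succeeds, since the $\be_j$ are possible choices.
Whichever $\be'_j$ is chosen, $\be_j+\be'_j$ has weight at most $2t$ and is divisible by $f^*$, and hence by $f$.
So $f$ divides every $\by_j+\be'_j$, and thus divides the gcd in step (b).
This gcd is consistent, so it equals $f$ by maximality.

Each irredundant set yields at most one output, so $\cL(n,t)\le\cI(n,2t)$.
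There are at most $n$ irreducible factors, so $\cI(n,2t)\le(n+1)^{\kappa(n,2t)}$.

Subsets of irredundant sets are irredundant.
Hence these sets can be enumerated by adding one factor at a time in a fixed order.
Each irredundancy test examines at most $(n+1)^{2t}$ words.
Steps (a) and (b) take time $M(n+1)^{t+O(1)}$.
So does step (c), which tests $f\phi$ for each irreducible factor $\phi$ of $(X^n+1)/f$.
\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:one}}

We first prove part (a) by bounding $\cI(n,2)$.
Let $\{\phi_1,\ldots,\phi_k\}$ be $2$-irredundant with $k\ge2$, and let $o_i$ be the order of $\phi_i$.
The word $\bw_i$ is neither zero nor a monomial, so $\bw_i=X^g(1+X^{g'})$ for some $g,g'$.
Here $o_j$ divides $g'$ for $j\ne i$, but $o_i$ does not.
Hence some prime $p_i$ divides $o_i$ to a higher power than it divides any other $o_j$.

The primes $p_1,\ldots,p_k$ are distinct divisors of $n$, so $k\le\omega(n)$.
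By Theorem~\ref{thm:alg}, this gives the bound $Mn^{\omega(n)+O(1)}$.

Moreover, $o_j$ divides $n/\prod_{i\ne j}p_i$.
Once the primes are chosen, there are therefore at most $n/\prod_{i\ne j}p_i$ choices for $\phi_j$.
The product of these numbers is $n^k/(p_1\cdots p_k)^{k-1}$.
There are $2^{\omega(n)}\le n$ sets of primes, and at most $n+1$ irredundant sets have size less than $2$.
Thus
\begin{align*}
\cI(n,2)\le n+1+n\max_{k\ge2}\frac{n^k}{(k!)^{k-1}}.
\end{align*}
Put $\lambda=\ln n$.
For $k\le\lambda/\ln^2\lambda$, the logarithm of the fraction is at most $\lambda^2/\ln^2\lambda$.
For larger $k$, it is at most
\begin{align*}
k\lambda-(1-o(1))k^2\ln\lambda\le\Big(\frac14+o(1)\Big)\frac{\lambda^2}{\ln\lambda}.
\end{align*}
Part (a) now follows from Theorem~\ref{thm:alg}.

Parts (b) and (c) use a common construction.
Let $m\ge2$ and $r\ge1$.
Put $n_1=2^m-1$, let $p_1<\cdots<p_r$ be the first $r$ primes not dividing $6n_1$, and put $n=n_1p_1\cdots p_r$.
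As $\omega(n_1)<m$, we have
\begin{align}
p_r=O\big((r+m)\log(r+m)\big)
\label{eq:primes}
\end{align}
and $\varphi(n_1)\ge n_1/(\omega(n_1)+1)\ge n_1/m$.

For nonempty $S\subseteq[r]$, put $p_S=\prod_{i\in S}p_i$.
The irreducible polynomials of order $n_1p_S$ have a common degree $d_S\le m\varphi(p_S)$.
Their number is $\varphi(n_1)\varphi(p_S)/d_S\ge n_1/m^2$.

A \textit{partial assignment} with domain $S$ is a map $\pi:S\to\{0,1\}^m$.
We write $\pi(i)_j$ for the $j$th bit of $\pi(i)$.
Two partial assignments \textit{agree} if they coincide on the intersection of their domains.
Let $\Pi$ be a collection of partial assignments with at most $n_1/m^2$ members for each domain.
Attach to the members $\pi$ distinct irreducible polynomials $\phi_\pi$, where $\phi_\pi$ has order $n_1p_S$ and $S$ is the domain of $\pi$.

Let $s_i$ be the residue modulo $n$ that is $1$ modulo $p_i$ and $0$ modulo $n/p_i$.
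By the Chinese remainder theorem, there are words $\bu_1,\ldots,\bu_m$ of length $n$ such that
\begin{align}
\bu_j(X)\equiv X^{\sum_{i\in S}\pi(i)_js_i}\pmod{\phi_\pi(X)}
\label{eq:crt}
\end{align}
for every $\pi\in\Pi$, where again $S$ is its domain.

\begin{lemma}
\label{lem:csp}
Let $P\ge1$ be any power of $3$, let $t=1$, and consider the words $\bu_1(X^P),\ldots,\bu_m(X^P)$ of length $nP$.
\begin{enumerate}[(a)]
\item If $F$ is the product of the $\phi_\pi$ over a set of pairwise agreeing members of $\Pi$, then $F(X^P)$ is consistent.
\item If a consistent $f$ has roots $\theta,\theta'$ with $\phi_\pi(\theta^P)=\phi_{\pi'}(\theta'^P)=0$, then $\pi$ and $\pi'$ agree.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Extend the given members to one map $\pi^*$ on $[r]$, and put $g_j=\sum_{i=1}^r\pi^*(i)_js_i$.
If $\pi$ has domain $S$ and $i\notin S$, then the order of $\phi_\pi$ divides $s_i$.
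So by (\ref{eq:crt}), $F$ divides $\bu_j+X^{g_j}$.
Now substitute $X^P$ for $X$.

(b) Let $i$ lie in both domains, and let $\be_j$ be the error pattern of the $j$th word.
By (\ref{eq:crt}), $\be_j(\theta)=\bu_j(\theta^P)$ is a power of $\theta$.
Hence $\be_j$ is nonzero, say $\be_j=X^g$.
The order of $\theta$ is divisible by $p_i$, so comparing exponents gives $g\equiv P\pi(i)_j\pmod{p_i}$.
In the same way, $g\equiv P\pi'(i)_j\pmod{p_i}$.
Since $p_i\ne3$, we get $\pi(i)_j=\pi'(i)_j$ for all $j$.
\end{IEEEproof}

We now prove part (b) of the theorem.
Take $P=1$ and $r=\lfloor m/\log_2m\rfloor$.
Let $\Pi$ contain $\lfloor n_1/m^2\rfloor$ partial assignments with domain $\{i\}$, for each $i\in[r]$.
By Lemma~\ref{lem:csp}(a), each choice of one member for each $i$ gives a consistent factor.
By Lemma~\ref{lem:csp}(b), two different choices do not divide a common consistent factor.
So the $m\le\log_2n$ words have at least $\lfloor n_1/m^2\rfloor^r$ maximal factors.

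From (\ref{eq:primes}) and $p_1\cdots p_r\ge r!$, we get $\ln n\sim2m\ln2$ as $m\to\infty$.
Therefore
\begin{align*}
r\ln\lfloor n_1/m^2\rfloor\sim\frac{(m\ln2)^2}{\ln m}\sim\frac14\ln\Lambda(n),
\end{align*}
which proves (b).

For part (c), we reduce from 3-colorability by grouping vertices, as is usual for lower bounds of this shape~\cite{CHKX}.
Given a graph on $\nu$ vertices, put $r=\lceil\sqrt{\nu/\log_2\nu}\,\rceil$ and $m=4\lceil\nu/r\rceil$.
Split the vertices into $r$ groups of size at most $m/4$, and encode the colorings of each group by $m$-bit strings.

For each two-element set $S\subseteq[r]$, let $\Pi$ contain the proper 3-colorings of the subgraph induced by those two groups.
There are at most $9^{m/4}$ of them, which is at most $n_1/m^2$ for large $\nu$.
The graph is 3-colorable exactly when there are pairwise agreeing members of $\Pi$, one for each $S$.

Take $P$ and $N=nP$ as in Appendix~A with $t=1$, and put $G=\prod_{\pi\in\Pi}\phi_\pi$.
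The received words are $\by_G$ and $\bu_1(X^P),\ldots,\bu_m(X^P)$.
We ask whether some consistent factor has degree at least $P\sum_Sd_S$, where the sum is over the two-element sets.

Suppose the graph is 3-colorable.
Then Lemma~\ref{lem:csp}(a) gives a factor $F(X^P)$ of this degree.
It also divides $\by_G$, so it is consistent.

Conversely, let $f$ be consistent and have at least this degree.
By Lemma~\ref{lem:deep}(c), each deep root of $f$ lies over a root of some $\phi_\pi$.
By Lemma~\ref{lem:csp}(b), the members $\pi$ that occur in this way agree pairwise.
In particular, at most one occurs for each $S$, and it accounts for at most $Pd_S$ roots.
If none occurred for some $S$, then Lemma~\ref{lem:deep}(a) would give
\begin{align*}
\deg(f)<P\Big(\sum_Sd_S-1\Big)+P,
\end{align*}
a contradiction.
Hence the graph is 3-colorable.

There are $m+1\le\log_2N$ words.
By (\ref{eq:primes}), $\ln N=O(\sqrt{\nu\log\nu})$, so $\ln\Lambda(N)=O(\nu)$.
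The construction takes time $N^{O(1)}=2^{o(\nu)}$.
An algorithm running in time $\Lambda(N)^{o(1)}$ would therefore decide 3-colorability in time $2^{o(\nu)}$, contrary to ETH.
\hfill$\blacksquare$

\section*{Appendix D: Proof of Proposition~\ref{prop:red}}

Let $G$ be the product of the distinct minimal polynomials of the elements $\alpha^{a_j+lb}$, and let $\phi_j$ be the minimal polynomial of $\alpha^{a_j}$.
Take $R$, $P$, and $N$ as in Appendix~A, and note that $c\le t+1\le R$.
The received words are $\by_G$ and, for each $c$-clique $\{i_0<\cdots<i_{c-1}\}$ of $\Gamma$, the word
\begin{align}
[\bw_{i_0},\ldots,\bw_{i_{c-1}}].
\label{eq:clique}
\end{align}

Fix $\zeta$ with $\zeta^P=\alpha^b$.
For a factor $f$ of $X^N+1$, call a vertex $j$ \textit{active} if there is a root $\theta$ lying over $\alpha^{a_j}$ such that $\theta,\theta\zeta,\ldots,\theta\zeta^L$ are all deep roots of $f$.
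The next lemma does not use regularity.

\begin{lemma}
\label{lem:active}
\begin{enumerate}[(a)]
\item For an independent set $I$, let $F_I=G/\prod_{j\notin I}\phi_j$.
Then $F_I(X^P)$ is consistent.
\item If $f$ is consistent, its active vertices contain no $c$-clique.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By (\ref{eq:guard}), the $\phi_j$ are distinct, and $F_I$ divides $\bw_j$ for every $j\notin I$.
A clique contains at most one vertex of $I$.
So all but at most one of the terms $X^\rho\bw_{i_\rho}(X^P)$ of (\ref{eq:clique}) are multiples of $F_I(X^P)$.
The exceptional term has weight at most $t$ and serves as the error pattern.
The word $\by_G$ is itself a multiple of $F_I(X^P)$.

(b) Suppose that all vertices of the clique in (\ref{eq:clique}) are active, and let $\be$ be the error pattern of that word.
Fix $\rho<c$, put $j=i_\rho$, and let $\theta$ witness that $j$ is active.
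By Lemma~\ref{lem:deep}(b),
\begin{align*}
\be^{(\rho)}(\theta^R\zeta^{Rl})=\bw_j(\alpha^{a_j+lb}),\qquad0\le l\le L.
\end{align*}
By (\ref{eq:guard}) and Lemma~\ref{lem:bch}, $\be^{(\rho)}$ has weight at least $L+1$.
Hence $\be$ has weight at least $c(L+1)>t$, a contradiction.
\end{IEEEproof}

Now use regularity, and let $d$ be the common degree of the minimal polynomials.
We ask whether some consistent factor has degree at least $Pd(kL+\beta)$.
Property (a) of the proposition is clear.
Since $F_I(X^P)$ has degree $Pd(kL+|I|)$, property (b) follows from Lemma~\ref{lem:active}(a).

For property (c), let $f$ be consistent and let $A$ be its set of active vertices.
The roots lying over $\alpha^{a_j},\ldots,\alpha^{a_j+Lb}$ split into $P$ progressions $\theta,\theta\zeta,\ldots,\theta\zeta^L$.
If $j\notin A$, each progression contains at most $L$ deep roots of $f$.
So at most $P(kL+|A|)$ deep roots of $f$ lie over the $k(L+1)$ elements $\alpha^{a_j+lb}$.

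Squaring permutes the deep roots of $f$.
Hence the same number of them lie over each of the $d$ conjugates of such an element.
By Lemma~\ref{lem:deep}(a) and (c),
\begin{align*}
\deg(f)<Pd(kL+|A|)+P.
\end{align*}
If $\deg(f)\ge Pd(kL+\beta)$, it follows that $|A|\ge\beta$.
By Lemma~\ref{lem:active}(b), $\Gamma$ then has $\beta$ vertices that contain no $c$-clique.
\hfill$\blacksquare$

\section*{Appendix E: Proof of Proposition~\ref{prop:family}}

Let $Q=2^\mu$, $L=\lfloor Q/3\rfloor$, and let $\alpha$ be a primitive element of $\F_{Q^{2h}}$.
Its conjugates $\alpha_s=\alpha^{Q^s}$, $0\le s<2h$, are distinct and lie outside $\F_Q$.
We represent exponents by elements $\gamma=\sum_{s=0}^{2h-1}\gamma_sT^s$ of the ring $\Z[T]/(T^{2h}-1)$.
The map $\gamma\mapsto\bar\gamma\coloneqq\gamma(Q)\bmod n$ is a ring homomorphism.
Define
\begin{align*}
\Sigma(\gamma)\coloneqq\sum_{\tau\in\F_Q}(\tau+\alpha)^{\bar\gamma}
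=\sum_{\tau\in\F_Q}\prod_{s=0}^{2h-1}(\tau+\alpha_s)^{\gamma_s}.
\end{align*}

\begin{lemma}
\label{lem:pole}
Suppose that $\gamma_0\ge-1$, that $\gamma_s\ge0$ for $s\ne0$, and that $\gamma(1)\le Q-2$.
Then $\Sigma(\gamma)\ne0$ if and only if $\gamma_0=-1$.
\end{lemma}
\begin{IEEEproof}
The values on $\F_Q$ of a polynomial of degree at most $Q-2$ sum to zero.
This settles the case $\gamma_0\ge0$.

If $\gamma_0=-1$, put $A(Z)=\prod_{s\ne0}(Z+\alpha_s)^{\gamma_s}$, which has degree at most $Q-1$.
Then $A(Z)/(Z+\alpha)$ is the sum of $A(\alpha)/(Z+\alpha)$ and a polynomial of degree at most $Q-2$.
Taking the logarithmic derivative of $\prod_{\tau}(Z+\tau)=Z^Q+Z$, we get
\begin{align*}
\Sigma(\gamma)=A(\alpha)\sum_{\tau\in\F_Q}\frac1{\tau+\alpha}=\frac{A(\alpha)}{\alpha^Q+\alpha}.
\end{align*}
This is nonzero because the $\alpha_s$ are distinct.
\end{IEEEproof}

Identify $u\in U$ with $u(T)=\sum_{s=1}^{h-1}u_sT^s$.
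Put $J=\sum_{s=0}^{2h-1}T^s$ and
\begin{align*}
z_u&=1+(1-T^h)u(T),&v_u&=z_u(T^{-1}),\\
a_u&=2\sigma J-z_u,&b&=1+T^h.
\end{align*}
The coefficient vector of $z_u$ is $(1,u,0,-u)$, which has squared norm $2\sigma+1$ and sum $1$.
Also $Jv_u=J$ and $bz_u=bv_u=b$.
The family consists of the exponents $\bar a_u$ and $\bar b$ and the words
\begin{align*}
\bw_u(X)\coloneqq\sum_{\tau\in\F_Q}X^{\bar v_u\log_\alpha(\tau+\alpha)}.
\end{align*}
These have weight at most $Q$, and they can be computed in time $n^{O(1)}$.

We first verify (\ref{eq:guard}).
For $u,u'\in U$ and $0\le l\le L$, we have $\bw_u(\alpha^{\bar a_{u'}+l\bar b})=\Sigma(\gamma)$, where
\begin{align*}
\gamma=(a_{u'}+lb)v_u=2\sigma J-z_{u'}v_u+lb.
\end{align*}
The coefficient of $T^s$ in $z_{u'}v_u$ is the inner product of the coefficient vectors of $z_{u'}$ and $T^sz_u$.
These are integer vectors of equal norm.
So the coefficient is $2\sigma+1$ if $z_{u'}=T^sz_u$, and is at most $2\sigma$ otherwise.

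Suppose $z_{u'}=T^sz_u$.
Multiplying by $b$ gives $b=T^sb$, so $s=0$ or $s=h$.
The constant coefficient of $T^hz_u$ is $0$, whereas that of $z_{u'}$ is $1$.
Hence $s=0$ and $u'=u$.

It follows that all coefficients of $\gamma$ are nonnegative, except that $\gamma_0=-1$ when $u'=u$ and $l=0$.
Since $Q\ge32$,
\begin{align*}
\gamma(1)=4h\sigma-1+2l\le\frac Q4-1+\frac{2Q}3\le Q-2.
\end{align*}
Now Lemma~\ref{lem:pole} gives (\ref{eq:guard}).

We next prove regularity.
Suppose that
\begin{align}
2^g(\bar a_u+l\bar b)\equiv\bar a_{u'}+l'\bar b\pmod n.
\label{eq:conj}
\end{align}
We show that $2h\mu$ divides $g$, that $u=u'$, and that $l=l'$.
The minimal polynomials are then distinct and all have degree $2h\mu$.

Write $g=s\mu+g'$ with $|g'|\le\mu/2$.
By exchanging the two sides if necessary, we may assume $g'\ge0$.
Modulo $T^h+1$ we have $J=b=0$ and $a_u=-(1+2u(T))$.
Let $\Delta(T)$ be the polynomial of degree less than $h$ with
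\begin{align*}
\Delta(T)\equiv2^{g'}T^s\big(1+2u(T)\big)-\big(1+2u'(T)\big)
\end{align*}
modulo $T^h+1$.
By (\ref{eq:conj}), $Q^h+1$ divides $\Delta(Q)$.

The coefficients of $1+2u(T)$ and $1+2u'(T)$ have absolute value at most $2\sqrt\sigma<\sqrt Q/2$, and $2^{g'}\le\sqrt Q$.
So the coefficients of $\Delta$ have absolute value at most $Q-1$.
Then $|\Delta(Q)|\le Q^h-1$, and hence $\Delta(Q)=0$.
A lowest nonzero coefficient of $\Delta$ would have to be divisible by $Q$, so $\Delta=0$.

The polynomials $1+2u(T)$ and $1+2u'(T)$ each have exactly one odd coefficient, namely the constant $+1$.
Therefore $g'=0$ and $T^s\equiv1$ modulo $T^h+1$.
This means that $2h$ divides $s$, and it gives $u=u'$.
Finally, (\ref{eq:conj}) now says that $Q^h-1$ divides $l-l'$, so $l=l'$.
\hfill$\blacksquare$

\section*{Appendix F: Proof of Theorem~\ref{thm:np}}

We reduce from the problem in Lemma~\ref{lem:gap} with $c=3$.
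Let the graph have $k$ vertices, where we may assume that $k$ is large.
Since $3(\lfloor Q/3\rfloor+1)>Q$, Proposition~\ref{prop:red} applies with $t=Q$ to any family of size $k$ from Proposition~\ref{prop:family}.
The resulting length $N$ satisfies $\log_2N\ge2h\log_2Q$.
It remains to choose the parameters.

For part (a), put $B=\lceil h^{\epsilon/2}\rceil$, and choose the least $h\ge2$ with $B^{h-3}/h\ge k$.
Then $h\log h=O(\log k)$, with a constant depending on $\epsilon$.
The $B^{h-1}$ vectors in $[B]^{h-1}$ have at most $hB^2$ different squared norms.
So some $k$ of them have a common squared norm $\sigma\le hB^2$, and we take these as $U$.

Let $Q$ be the least power of $2$ with $Q\ge16h^2B^2$.
Then $n=Q^{2h}-1=k^{O(1)}$, so the reduction takes polynomial time.
Since $Q\ge64$, we have $\log_2N\ge12h$, and hence
\begin{align*}
t=Q<32h^2B^2\le128h^{2+\epsilon}\le(\log_2N)^{2+\epsilon}.
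\end{align*}
Membership in NP was noted in Section~\ref{sec:model}, so (a) is proved.

For part (b), suppose there is an algorithm with running time $\exp((\log MN)^a)$ on instances of length $N$, where $a\ge1$ is a constant.
Fix any integer $\sigma\ge1$, and choose the least $h$ with $\binom{h-1}\sigma\ge k$.
Then $h=O(k^{1/\sigma})$.
Let $U$ consist of $k$ vectors in $\{0,1\}^{h-1}$ of weight $\sigma$, and let $Q$ be the least power of $2$ with $Q\ge16h\sigma$.
For large $k$,
\begin{align*}
t=Q<32h\sigma\le2h\log_2Q\le\log_2N.
\end{align*}

The instance has size $\exp(O(h\log h))$ and is constructed in time of the same form.
So the problem in Lemma~\ref{lem:gap} can be solved in time $\exp(k^{a/\sigma+o(1)})$.
As $\sigma$ is arbitrary, 3-SAT on $\nu$ variables can then be solved in time $\exp(O(\sqrt\nu))$, contrary to ETH.
\hfill$\blacksquare$

\section*{Appendix G: Proof of Theorem~\ref{thm:fixed}}

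For part (a), we use a theorem of Kerenidis and de Wolf~\cite{KdW}.
It states that, for fixed $q\ge3$ and $\delta>0$, a binary $(q,\delta)$-locally decodable code with $k$ message bits has length
\begin{align*}
n=\Omega\Big((k/\log k)^{1+1/(\lceil q/2\rceil-1)}\Big).
\end{align*}
With $q=2t$ and Proposition~\ref{prop:ldc}, this gives $\kappa(n,2t)=O(n^{1-1/t}\log n)$.
Now apply Theorem~\ref{thm:alg}.

For part (b), put $k'=\lfloor\kappa(n,t)/(t+1)\rfloor$.
A $t$-irredundant set of size $(t+1)k'$ gives a guarded family of weight $t$ and depth $0$.
Take $c=t+1$, let $\Gamma$ be a disjoint union of $k'$ cliques of size $c$, and form the received words of Appendix~D.

There are $(t+1)^{k'}$ sets $I$ with exactly one vertex in each clique.
By Lemma~\ref{lem:active}(a), each $F_I(X^P)$ divides some maximal factor $f$.
By Lemma~\ref{lem:deep}(a), at least one of the $P$ roots lying over $\alpha^{a_j}$ is deep.
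So every $j\in I$ is active for this $f$.
By Lemma~\ref{lem:active}(b), $f$ has at most $t$ active vertices in each clique, and so it serves at most $t^{k'}$ sets $I$.
Hence there are at least $(1+1/t)^{k'}$ maximal factors.

For part (c), Theorem~\ref{thm:alg} shows that (i) implies (ii) and (iii).
Suppose that (i) fails.
Then there are $t$, $\delta>0$, and infinitely many odd $n$ with $\kappa(n,t)\ge n^\delta$.
By part (b), statement (ii) fails.

It remains to show that (iii) then contradicts (H).
The order of an irreducible factor divides $n$ and determines its degree, and $n$ has $n^{o(1)}$ divisors.
So for infinitely many $n$ there is a regular guarded family of length $n$, weight $t$, depth $0$, and size at least $n^{\delta/2}$.

Take $c=t+1$.
The reduction behind Lemma~\ref{lem:gap} maps $\nu$-bit formulas to graphs with at most $\nu^a$ vertices, for some constant $a$.
Put $\nu=\lfloor n^{\delta/(2a)}\rfloor$ and build the family into a circuit.
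By Proposition~\ref{prop:red}, applied to a subfamily of the required size, a circuit of size $\nu^{O(1)}$ reduces satisfiability of $\nu$-bit formulas to the reconstruction problem with error bound $t$.
Under (iii), satisfiability therefore has circuits of size $\exp(\nu^{o(1)})$ for infinitely many $\nu$.
This contradicts (H).
\hfill$\blacksquare$

\end{document}
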